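\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\avg}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\PW}{\texttt{PIN-WISH}}
\newcommand{\PC}{\texttt{PIN-COUNT}}
\newcommand{\TEST}{\texttt{TEST}}

\title{Discrete Integration over the Hypergrid by Pinning:\\ The Fourth Root and the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hashing methods of Ermon et al.\ (2013) and Maity, Mazumdar and Pal (2018) reduce the summation of a weight function over $\{0,1,\dots,q-1\}^n$ to maximization under random linear constraints. Such constraints can make an easy maximization hard, and Maity et al.\ asked for hash functions that keep it tractable. We study the hash that only fixes the values of some variables, so that the oracle solves the original problem on fewer variables. The best general method known for this oracle makes about $q^{n/2}$ calls.

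We determine the exact exponent of this problem for every $q$. A simple algorithm approximates the sum of any nonnegative weight function within $1\pm\epsilon$ using $q^{n/4}\poly(n,q,1/\epsilon)$ calls and polynomial space. A finer analysis gives $c_q^{\,n+o(n)}$ calls for an explicit constant $c_q\le q^{1/4}$, and we prove that $c_q^{\,n-o(n)}$ calls are necessary even for approximation within a factor $e^{o(n)}$. On the hypercube $c_2=4-2\sqrt2<1.1716$, and $c_q=q^{1/4}$ exactly when $q$ is a square. In particular, solutions on $n$ Boolean variables can be counted approximately in time $1.1716^n$, up to polynomial factors, whenever one can test efficiently if a partial assignment extends to a solution.
\end{abstract}

\section{Introduction}
Counting the solutions of a constraint system and evaluating a partition function are both instances of {\em discrete integration}. We are given a weight function $w:\Omega\to[0,\infty)$ on the hypergrid $\Omega=\{0,1,\dots,q-1\}^n$, and we want to approximate
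\begin{equation}\label{eq:main}
S_\Omega(w)\equiv\sum_{\sigma\in\Omega}w(\sigma).
\end{equation}
Maximizing $w$ is often much easier than summing it. For example, satisfiability of a Horn formula is decided in linear time, while approximating its number of solutions is NP-hard. It is therefore natural to ask how much an optimizer can help with \eqref{eq:main}.

Following Stockmeyer \cite{stockmeyer}, the \texttt{WISH} algorithm of Ermon et al.\ \cite{ermon13} approximates \eqref{eq:main} within a constant factor for $q=2$. It makes polynomially many calls to a MAX-oracle that maximizes $w$ over a {\em bin} $\{\sigma:A\sigma=b\}$ of a random linear hash function. Maity, Mazumdar and Pal \cite{mmp} obtained a factor close to $4$ for large prime powers $q$ by maximizing over several bins at once. In both cases the oracle faces a new problem. Even when $w$ is a product of functions of single variables, maximizing it over a bin includes the NP-hard problem of decoding a linear code \cite{bmt}. Sparse constraints \cite{ermon14} and generator matrices \cite{aj,mmp} help in practice, but they do not return the oracle to the problem it started with. The open problem at the end of \cite{mmp} asks for hash functions under which the optimization stays manageable.

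One hash has this property for every class of weights that is closed under substituting constants for variables. Let the rows of $A$ be rows of the identity matrix. A bin is then obtained by {\em pinning} a set $I\subseteq[n]$ of coordinates to values $b$, and the oracle returns
\begin{equation}\label{eq:oracle}
\max_{\sigma\in\Omega:\ \sigma_I=b}w(\sigma).
\end{equation}
We call this the {\em pinned MAX-oracle}. The hash is far from pairwise independent, so the analysis of \texttt{WISH} does not apply. We ask how many calls to \eqref{eq:oracle} discrete integration takes.

\medskip
\noindent{\bf Limits of the known approaches.}
\begin{itemize}
\item (Enumerate or sample). The oracle lists the elements of a set with polynomial delay. If the set has fewer than $q^{n/2}$ elements we list it, and otherwise about $q^{n/2}$ uniform samples estimate its density. Thurley \cite{thurley} used this for \#$k$-SAT, and Schmitt and Wanka \cite{sw} refined his algorithm. Recently Clinch, Gaspers, Mackenzie and Wang \cite{cgmw} developed the idea into a general framework, whose cost is the square root of a suitable upper bound on the count. For an arbitrary set that cost is $q^{n/2}$. We know of no earlier general method with a smaller exponent.

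\item (Emptiness queries). For weights in $\{0,1\}$, the oracle reports whether a subcube meets an unknown set. Estimation from such queries was introduced in \cite{stockmeyer}, and Ron and Tsur \cite{rt} studied it for several families of query sets. Dell, Lapinskas and Meeks \cite{dlm} gave nearly tight bounds for counting the edges of an $n$-uniform hypergraph with two other oracles. One of them leads to a fourth root, with the same exponent as in our Corollary~\ref{cor:time}. Their bounds are designed for small $n$ and contain terms $n^{\Theta(n)}$, so they exceed $q^n$ when $q$ is fixed and $n$ grows.
\end{itemize}

\noindent{\bf Our contributions.}
We give an algorithm, \PW, that approximates \eqref{eq:main} within $1\pm\epsilon$ for every weight function, using $q^{n/4}\poly(n,q,1/\epsilon)$ calls to \eqref{eq:oracle} (Theorem~\ref{thm:main}). Thus the square root of the search space can be replaced by its fourth root.

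We then find the optimal exponent. For each fixed $q\ge2$, the worst-case number of calls needed at any fixed accuracy is
\[
c_q^{\,n\pm o(n)},
\]
where $c_q$ is the constant defined in \eqref{eq:cq}. The same algorithm attains this bound (Theorem~\ref{thm:sharp}). The lower bound holds for all adaptive randomized algorithms, for weights in $\{0,1\}$, and for approximation factors as large as $e^{o(n)}$ (Theorem~\ref{thm:lower}). Table~\ref{tab:bases} lists some values.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $q=2$ & $q=3$ & $q=4$ & $q=9$\\
\midrule
Enumerate or sample, $q^{1/2}$ & 1.414 & 1.732 & 2 & 3\\
Theorem~\ref{thm:main}, $q^{1/4}$ & 1.189 & 1.316 & 1.414 & 1.732\\
Optimal base $c_q$ & $4-2\sqrt2\approx1.172$ & 1.304 & 1.414 & 1.732\\
\bottomrule
\end{tabular}
\caption{Bases of the exponential number of oracle calls. The value $c_3$ is a numerical evaluation of \eqref{eq:cq}.}\label{tab:bases}
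\end{table}

The algorithm does polynomial work per call, so these bounds are also running times when the pinned maximization is easy. For instance, the solutions of a Horn formula of any width, or of a monotone circuit, can be counted approximately in time $1.1716^n$ up to polynomial factors.

\medskip
\noindent{\bf Organization.}
Section~\ref{sec:back} explains the ideas. Section~\ref{sec:alg} presents \PW\ and proves the fourth-root bound. Section~\ref{sec:sharp} proves the optimal upper bound, and Section~\ref{sec:lower} the matching lower bound. Running times for concrete problems are in Section~\ref{sec:app}.

\section{Background and techniques}\label{sec:back}
Throughout, $n,q\ge2$ are integers, and $q$ need not be a prime power. We write $H$ for entropy with natural logarithms, and $H(s)$ for the entropy of the distribution $(s,1-s)$.

As in \cite{ermon13,mmp}, the sum \eqref{eq:main} is the area under the curve $u\mapsto|\{\sigma:w(\sigma)\ge u\}|$. It is enough to estimate the sizes of polynomially many sets $U=\{\sigma:w(\sigma)\ge u\}$. One oracle call tells us whether the bin
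\[
U_{I,b}=\{\sigma\in U:\sigma_I=b\}
\]
is empty. By depth-first search over the unpinned coordinates, $1+knq$ calls list the first $k$ elements of a bin and tell us whether there are more. All these calls pin at least $|I|$ coordinates.

Pin $m$ random coordinates to random values, with $q^m$ close to $|U|$. The expected size of the bin is then close to one. For a pairwise independent hash its variance would also be small, but here a few rare bins may be huge. We therefore take only {\em one} uniformly random element from the bin. For $\sigma\in U$ let
\begin{equation}\label{eq:g}
N_I(\sigma)=|U_{I,\sigma_I}|,\qquad g_m(\sigma)=\avg_{I:|I|=m}\Big[\frac1{N_I(\sigma)}\Big],
\end{equation}
where $I$ is uniform. The element $\sigma$ is drawn with probability $q^{-m}g_m(\sigma)$, so it should receive weight $q^m/g_m(\sigma)$. We will see that a coin of bias $g_m(\sigma)$ can be tossed with polynomially many calls in expectation, however large the bins are. The waiting time for this coin estimates $1/g_m(\sigma)$. This use of waiting times comes from the coverage algorithm of Karp, Luby and Madras \cite{klm}.

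The cost of the method depends on how small $g_m(\sigma)$ can be once a few points are discarded. We call numbers $Q_0,\dots,Q_n\ge1$ {\em admissible} if, for every nonempty $U\subseteq\Omega$ and every $m$,
\begin{equation}\label{eq:adm}
\Big|\Big\{\sigma\in U:\ g_m(\sigma)<\frac{q^m}{Q_m|U|}\Big\}\Big|<q^m .
\end{equation}
The entropy inequality of Han and Shearer \cite{han,cgfs} shows that $Q_m=q^{m(1-m/n)}$ is admissible. This gives the fourth root.

That argument only sees typical sets $I$. The average in \eqref{eq:g} is usually dominated by exponentially rare sets $I$, which depend on $\sigma$, and the optimal exponent comes from these. For $q=2$, the compression method of Frankl \cite{frankl} shows that subcubes minimize the average number of nonempty bins, which equals $\sum_\sigma g_m(\sigma)$. A bound on this sum is not enough for us, since we need a bound on nearly every term. In Section~\ref{sec:sharp} we construct the rare sets directly, one coordinate at a time, and prove a sharp inequality for a single coordinate. The extremal sets are boxes whose side lengths are two consecutive integers. Hiding such a box in a random set gives the lower bound.

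\section{The \PW\ algorithm and analysis}\label{sec:alg}
The coin of bias $g_m(\sigma)$ is the following procedure.

\medskip
\noindent$\TEST(\sigma,m)$: Choose a uniform $m$-subset $I$ of $[n]$ and start listing $U_{I,\sigma_I}$. When the $k$th element appears, for $k\ge2$, stop and reject with probability $1/k$. If the list ends without a rejection, accept.

\medskip
Algorithm~\ref{algo:count} estimates the size of one set, and Algorithm~\ref{algo:wish} applies it to the level sets of $w$. We call the iteration of Algorithm~\ref{algo:count} with index $m$ {\em round $m$}. To bound the cost in the worst case, we abort a run and return $0$ if round $m$ exceeds $Q_m\Pi$ calls, or if the final list exceeds $4/\epsilon$ elements. Here $\Pi=\poly(n,q,1/\epsilon)$ is fixed in the proof of Lemma~\ref{lem:count}.

\begin{algorithm}[h]
\caption{\PC\ for a set $U\subseteq\Omega$}\label{algo:count}
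\begin{algorithmic}
\REQUIRE $\epsilon\in(0,1/4]$, admissible $Q_0,\dots,Q_n$
\FOR{$m=n,n-1,\dots,0$}
  \STATE $T=\lceil 4qQ_m\epsilon^{-1}\ln(1/\epsilon)\rceil$, \quad $\ell=\lceil 80q(n+1)T/\epsilon\rceil$
  \FOR{$k\in\{1,\dots,\ell\}$}
    \STATE Choose a uniform $m$-subset $I$ and uniform values $b$, and list $U_{I,b}$
    \IF{$U_{I,b}=\emptyset$}
      \STATE $Y^{(k)}=0$
    \ELSE
      \STATE Choose $\sigma$ uniformly from $U_{I,b}$
      \STATE Repeat $\TEST(\sigma,m)$ until it accepts or has been run $T$ times
      \STATE $Y^{(k)}=$ the number of runs
    \ENDIF
  \ENDFOR
  \STATE $M_m=\frac1\ell\sum_kY^{(k)}$. If $M_m\ge2/\epsilon$, return $q^mM_m$
\ENDFOR
\STATE List $U$ and return $|U|$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\PW\ for a weight function $w$ on $\Omega$}\label{algo:wish}
\begin{algorithmic}
\REQUIRE $\epsilon\in(0,1/4]$, $\delta\in(0,1/2]$, admissible $Q_0,\dots,Q_n$, \ $n'=\lceil\epsilon^{-1}\ln(q^n/\epsilon)\rceil$
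\STATE $w^\ast=\max_\sigma w(\sigma)$. If $w^\ast=0$, return $0$
\STATE $u_i=(1-\epsilon)^iw^\ast$ for $0\le i\le n'$, and $u_{n'+1}=0$
\FOR{$i\in\{0,\dots,n'\}$}
  \STATE $Z_i=$ median of $\lceil4\ln((n'+1)/\delta)\rceil$ runs of \PC\ on $U_i=\{\sigma:w(\sigma)\ge u_i\}$
\ENDFOR
\STATE Return $\sum_{i=0}^{n'}(u_i-u_{i+1})Z_i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $Q_0,\dots,Q_n$ be admissible. For every $w:\Omega\to[0,\infty)$, with probability at least $1-\delta$ the output of Algorithm~\ref{algo:wish} lies between $(1-5\epsilon)S_\Omega(w)$ and $(1+\epsilon)S_\Omega(w)$. Its oracle calls form groups $m=0,\dots,n$, where group $m$ has at most $Q_m\poly(n,q,1/\epsilon)\ln(1/\delta)$ calls, each pinning at least $m$ coordinates.

The choice $Q_m=q^{m(1-m/n)}$ is admissible. With it the algorithm makes $q^{n/4}\poly(n,q,1/\epsilon)\ln(1/\delta)$ calls in total.
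\end{theorem}

We prove three lemmas first. They treat admissibility, a single sample, and the search over $m$.

\begin{lemma}\label{lem:shearer}
Let $B\subseteq U$ with $|B|=q^m$. Then some $\sigma\in B$ has $|U|\,g_m(\sigma)\ge q^{m^2/n}$. Consequently $Q_m=q^{m(1-m/n)}$ is admissible.
\end{lemma}
\begin{proof}
Let $X$ be uniform on $B$. For fixed $I$, the numbers $|U_{I,b}|/|U|$ form a probability distribution on the values $b$. Gibbs' inequality and the chain rule give
\[
\avg_X\ln\frac{|U|}{N_I(X)}\ \ge\ H(X_I)\ \ge\ \sum_{j\in I}H(X_j\mid X_1,\dots,X_{j-1}).
\]
The average of the right side over $m$-subsets $I$ is $\frac mnH(X)=\frac{m^2}n\ln q$. By concavity of the logarithm, $\avg_X\ln(|U|g_m(X))\ge\frac{m^2}n\ln q$, which proves the first claim. If \eqref{eq:adm} failed for this $Q_m$, we could take $B$ to consist of $q^m$ points with $|U|g_m(\sigma)<q^m/Q_m=q^{m^2/n}$, a contradiction.
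\end{proof}

Let $\rho_m=|U|q^{-m}$ denote the average size of a bin in round $m$.

\begin{lemma}\label{lem:sample}
A sample $Y=Y^{(k)}$ of round $m$ satisfies $0\le Y\le T$ and
\begin{equation}\label{eq:mean}
\avg Y=q^{-m}\sum_{\sigma\in U}\Big(1-\big(1-g_m(\sigma)\big)^T\Big)\le\rho_m .
\end{equation}
Producing it takes $O\big(n^2q\ln q\,(1+\rho_m)\big)$ calls in expectation.
\end{lemma}
\begin{proof}
If the bin chosen by $\TEST(\sigma,m)$ has $N$ elements, the test accepts with probability $\prod_{k=2}^N(1-1/k)=1/N$. Averaging over $I$, it accepts with probability $g=g_m(\sigma)$. Given $\sigma$, the expected number of runs is therefore $\sum_{i=0}^{T-1}(1-g)^i=(1-(1-g)^T)/g$. The element $\sigma$ is drawn with probability $\avg_I[q^{-m}/N_I(\sigma)]=q^{-m}g$. This proves \eqref{eq:mean}.

The first bin has $\rho_m$ elements in expectation. A test reaches its $k$th element, $k\ge2$, with probability at most $1/(k-1)$. So it lists at most $2+n\ln q$ elements in expectation, for every $\sigma$. Whether a test is started is decided before its own random choices are made, and the expected number of tests is $\avg Y\le\rho_m$. Each listed element costs $O(nq)$ calls.
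\end{proof}

\begin{lemma}\label{lem:count}
With probability at least $0.9$, Algorithm~\ref{algo:count} returns a number between $(1-3\epsilon)|U|$ and $(1+\epsilon)|U|$.
\end{lemma}
\begin{proof}
For the analysis, imagine that every round is carried out in full. Let $m^\ast$ be the largest $m\in\{0,\dots,n\}$ with $\rho_m\ge4/\epsilon$. Call a round {\em relevant} if $m\ge m^\ast$, and call every round relevant if there is no such $m^\ast$. Since $\rho_n\le1$, every relevant round has $\rho_m<4q/\epsilon$.

In a relevant round, \eqref{eq:adm} shows that all but at most $q^m$ points of $U$ have $g_m(\sigma)\ge\epsilon/(4qQ_m)$. For these points $(1-g_m(\sigma))^T\le\epsilon$. Lemma~\ref{lem:sample} gives
\[
(1-\epsilon)(\rho_m-1)\le\avg Y\le\rho_m,\qquad \mathrm{var}\,Y\le T\,\avg Y\le 4qT/\epsilon .
\]
By Chebyshev's inequality, $\Pr(|M_m-\avg Y|>1)\le1/(20(n+1))$. Hence, with probability at least $0.95$, all relevant rounds satisfy
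\begin{equation}\label{eq:good}
(1-\epsilon)\rho_m-2\le M_m\le\rho_m+1 .
\end{equation}
By Lemma~\ref{lem:sample}, the expected cost of a relevant round is at most $Q_m\Pi_0$ for a fixed polynomial $\Pi_0$ in $n,q,1/\epsilon$. Put $\Pi=20(n+1)\Pi_0$. By Markov's inequality, with probability at least $0.95$ no relevant round exceeds its budget.

Assume both events. If $m^\ast$ exists, then $M_{m^\ast}\ge3/\epsilon-2\ge2/\epsilon$, so only relevant rounds are executed. If the algorithm returns in round $m$, then \eqref{eq:good} gives $\rho_m\ge2/\epsilon-1\ge1/\epsilon$, and so $1-3\epsilon\le M_m/\rho_m\le1+\epsilon$. If it reaches the last line, then $m^\ast$ does not exist. In that case $|U|=\rho_0<4/\epsilon$ and the answer is exact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $w^\ast>0$. Let $\tilde w(\sigma)$ be the largest of $u_0,\dots,u_{n'+1}$ that is at most $w(\sigma)$. Then $S_\Omega(\tilde w)=\sum_i(u_i-u_{i+1})|U_i|$. We have $(1-\epsilon)w(\sigma)\le\tilde w(\sigma)\le w(\sigma)$ unless $w(\sigma)<u_{n'}\le\epsilon q^{-n}w^\ast$. The exceptional points have total weight at most $\epsilon w^\ast$. Therefore
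\[
(1-2\epsilon)S_\Omega(w)\le S_\Omega(\tilde w)\le S_\Omega(w).
\]
By Lemma~\ref{lem:count} and Hoeffding's inequality, each $Z_i$ lies between $(1-3\epsilon)|U_i|$ and $(1+\epsilon)|U_i|$ except with probability $\delta/(n'+1)$. The coefficients $u_i-u_{i+1}$ are nonnegative, so a union bound gives the stated accuracy.

Group $m$ consists of the calls made in round $m$ of all runs. We add the call for $w^\ast$ and the final lists to group $0$. The budgets bound the sizes of the groups. The last assertion follows from Lemma~\ref{lem:shearer} and $m(1-m/n)\le n/4$.
\end{proof}

The algorithm never stores a bin, because a uniform element can be maintained while the bin is listed. It therefore runs in polynomial space.

\section{\PW\ with the optimal number of oracle calls}\label{sec:sharp}
For $\lambda>0$, let $\psi_\lambda:[0,\ln q]\to\mathbb R$ be the piecewise linear interpolation of the values
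\[
\psi_\lambda(\ln r)=\ln(1+\lambda r),\qquad r=1,2,\dots,q.
\]
These values lie on the strictly convex curve $h\mapsto\ln(1+\lambda e^h)$. So $\psi_\lambda$ is convex, its slopes lie in $(0,1)$, and it lies above that curve. Define
\begin{equation}\label{eq:cq}
\ln c_q=\sup_{0<s<1,\ \lambda>0}\Theta(s,\lambda),\qquad
\Theta(s,\lambda)=H(s)+s\ln(q\lambda)-\psi_\lambda(s\ln q).
\end{equation}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that $Q_m=c_q^{\,n}\exp\big(C\sqrt n\,\ln^{3/2}(nq)\big)$ is admissible. Hence, for fixed $q$, Algorithm~\ref{algo:wish} achieves the accuracy of Theorem~\ref{thm:main} with $c_q^{\,n+o(n)}\poly(1/\epsilon)\ln(1/\delta)$ calls.
\end{theorem}

We begin by evaluating the constant.

\begin{proposition}\label{prop:cq}
The supremum in \eqref{eq:cq} is attained, and $1<c_q\le q^{1/4}$. Equality holds on the right if and only if $q$ is a perfect square. Also $c_2=4-2\sqrt2$.
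\end{proposition}
\begin{proof}
For $z>0$ we have $\ln(1+z)\ge H(s)+s\ln z$, with equality at $z=s/(1-s)$. Also $\psi_\lambda(s\ln q)\ge\ln(1+\lambda q^s)$, with equality exactly when $q^s$ is an integer. Taking $z=\lambda q^s$ gives
\begin{equation}\label{eq:theta}
\Theta(s,\lambda)\le s(1-s)\ln q,
\end{equation}
and equality holds for some $\lambda$ exactly when $q^s$ is an integer. For $q=2$,
\[
\Theta(s,\lambda)=H(s)+(1-s)\ln\frac1{1+\lambda}+s\ln\frac{2\lambda}{1+2\lambda},
\]
so
\[
\max_se^{\Theta(s,\lambda)}=\frac1{1+\lambda}+\frac{2\lambda}{1+2\lambda}=1+\frac1{3+2\lambda+1/\lambda}.
\]
This is largest at $\lambda=1/\sqrt2$, where it equals $4-2\sqrt2$. For $q\ge3$, the choice $q^s=2$ shows that $c_q>1$.

Since the supremum is positive, \eqref{eq:theta} keeps $s$ away from $0$ and $1$ along a maximizing sequence. The bound $\Theta(s,\lambda)\le\ln(2q)+s\ln\lambda-\ln(1+\lambda)$ then keeps $\lambda$ away from $0$ and $\infty$. By continuity the supremum is attained. It equals $\frac14\ln q$ exactly when \eqref{eq:theta} is tight at $s=1/2$.
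\end{proof}

The next lemma is the inequality for one coordinate. Jensen's inequality would give it with $\ln(1+\lambda e^{H(p)})$ on the right. The improvement to $\psi_\lambda$ is what lowers $q^{1/4}$ to $c_q$.

\begin{lemma}\label{lem:one}
Let $p$ and $\nu$ be distributions on $\{0,\dots,q-1\}$, with $\nu$ positive. For every $\lambda>0$,
\[
\sum_yp(y)\ln\Big(1+\frac\lambda{\nu(y)}\Big)\ \ge\ \psi_\lambda(H(p)).
\]
\end{lemma}
\begin{proof}
Let $h\mapsto u+vh$ be a linear piece of $\psi_\lambda$ that agrees with it at $H(p)$. Then $0<v<1$, and convexity gives $u+v\ln r\le\ln(1+\lambda r)$ for $r=1,\dots,q$. Put $\pi=1/v$ and $\phi(t)=(t/(t+\lambda))^\pi$. We claim that every distribution $\mu$ on $q$ symbols satisfies
\begin{equation}\label{eq:kraft}
\sum_y\phi(\mu(y))\le e^{-u/v}.
\end{equation}
If $\mu$ is uniform on $r$ symbols, the left side is $r(1+\lambda r)^{-1/v}\le e^{-u/v}$. So it suffices to show that a maximizer of the left side is uniform on its support.

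Suppose a maximizer has two entries $0<a<b$. Moving mass between them shows that $\phi'(a)=\phi'(b)$ and $\phi''(a)+\phi''(b)\le0$. Now $\phi'(t)=\pi\lambda t^{\pi-1}(t+\lambda)^{-\pi-1}>0$, and
\[
\frac{\phi''(t)}{\phi'(t)}=(t_0-t)\,\omega(t),\qquad t_0=\frac{(\pi-1)\lambda}2,\qquad\omega(t)=\frac2{t(t+\lambda)}.
\]
The equality $\phi'(a)=\phi'(b)$ says that $\int_a^b(t_0-t)\omega(t)\,dt=0$. Thus $a<t_0<b$. As $\omega$ is decreasing,
\[
\frac{\omega(a)(t_0-a)^2}2\ \ge\ \int_a^{t_0}(t_0-t)\omega(t)\,dt\ =\ \int_{t_0}^b(t-t_0)\omega(t)\,dt\ \ge\ \frac{\omega(b)(b-t_0)^2}2 .
\]
Multiply by the inequality $\omega(a)>\omega(b)$ and take square roots. This gives $\omega(a)(t_0-a)>\omega(b)(b-t_0)$, which means $\phi''(a)+\phi''(b)>0$. The contradiction proves \eqref{eq:kraft}.

By Gibbs' inequality and \eqref{eq:kraft},
\[
H(p)\le-\sum_yp(y)\ln\phi(\nu(y))+\ln\sum_y\phi(\nu(y))\le\frac1v\sum_yp(y)\ln\Big(1+\frac\lambda{\nu(y)}\Big)-\frac uv .
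\]
Rearranging gives the lemma.
\end{proof}

We also need the function $\alpha_\lambda(h)=\lambda\,\partial\psi_\lambda(h)/\partial\lambda$. It interpolates linearly between the values $\lambda r/(1+\lambda r)$ at $h=\ln r$. Hence
\begin{equation}\label{eq:alpha}
\frac\lambda{1+\lambda}\le\alpha_\lambda(h)\le\frac{q\lambda}{1+q\lambda},\qquad 0\le\frac{\partial\alpha_\lambda(h)}{\partial\ln\lambda}\le\frac14 .
\end{equation}
In particular $\psi_\lambda(h)$ is convex in $\ln\lambda$, so for all $\lambda,\lambda'>0$,
\begin{equation}\label{eq:tangent}
\psi_{\lambda'}(h)-\alpha_\lambda(h)\ln\lambda'\ \ge\ \psi_\lambda(h)-\alpha_\lambda(h)\ln\lambda .
\end{equation}

\begin{lemma}\label{lem:sharp}
Let $B\subseteq U$ with $|B|=q^m$. Then some $\sigma\in B$ has
\[
|U|\,g_m(\sigma)\ \ge\ q^m\,c_q^{-n}\exp\big(-O(\sqrt n\,\ln^{3/2}(nq))\big),
\]
where the implied constant is absolute.
\end{lemma}
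\begin{proof}
Put $L=\ln(nq)$ and $D=\lceil2\sqrt{nL}\,\rceil$. The allowed loss is a factor $e^{O(LD)}$. If $m\le D$ or $m=n$, the claim follows from Lemma~\ref{lem:shearer}, because $q^{m(1-m/n)}\le e^{LD}$ and $c_q>1$. So assume $D<m<n$, and put $s=m/n$.

Let $X$ be uniform on $B$. Let $p_j$ be the conditional distribution of $X_j$ given $X_{<j}=(X_1,\dots,X_{j-1})$, and let $h_j=H(p_j)$. Both are functions of $X_{<j}$. We will build a random set $I$, correlated with $X$, that contains $j$ with conditional probability $\alpha_\lambda(h_j)$.

\medskip
\noindent{\em Step 1: the choice of $\lambda$.}
Let $\Lambda=\{e^{i/n}:i\in\mathbb Z,\ |i|\le\lceil nL\rceil\}$, so that $|\Lambda|\le2nL+3\le e^{2L}$. Write $A_\lambda=\sum_j\alpha_\lambda(h_j)$. By \eqref{eq:alpha}, for every value of $X$ this sum is at most $1$ at the smallest $\lambda\in\Lambda$ and exceeds $n-1$ at the largest. It changes by at most $1$ between consecutive points of $\Lambda$. So for every value of $X$, some $\lambda\in\Lambda$ satisfies
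\begin{equation}\label{eq:A}
m-D-1\le A_\lambda\le m-D .
\end{equation}
Fix one $\lambda\in\Lambda$ for which \eqref{eq:A} has probability at least $e^{-2L}$. Note that $|\ln\lambda|\le2L$. Write $a_j=\alpha_\lambda(h_j)$.

\medskip
\noindent{\em Step 2: the random set $I$.}
We decide for $j=1,\dots,n$ in turn whether $j\in I$. Let $J_j$ be the indicator of this event, and let $I_{<j}=I\cap[j-1]$. Let $\nu_j$ be the distribution of the $j$th coordinate of a uniform element of $U$ that agrees with $X$ on $I_{<j}$. By telescoping, $\prod_{j\in I}\nu_j(X_j)=N_I(X)/|U|$. To keep logarithms bounded, we use the distribution $\tilde\nu_j(y)=(1-\frac1n)\nu_j(y)+\frac1{nq}$. Since $(1-1/n)^n\ge1/4$,
\begin{equation}\label{eq:tele}
\prod_{j\in I}\tilde\nu_j(X_j)\ge\frac{N_I(X)}{4|U|}.
\end{equation}
Let $\lambda_j>0$ be the solution of
\[
\sum_yp_j(y)\frac{\lambda_j}{\lambda_j+\tilde\nu_j(y)}=a_j .
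\]
It exists because the left side increases continuously from $0$ to $1$. Using a fresh coin, put $j$ in $I$ with probability $\lambda_j/(\lambda_j+\tilde\nu_j(X_j))$.

Let $\mathcal F_{j-1}$ be the history $(X_{<j},I_{<j})$. It determines $p_j$, $a_j$, $\tilde\nu_j$ and $\lambda_j$. The set $I_{<j}$ depends only on $X_{<j}$ and independent coins, so $X_j$ has law $p_j$ given $\mathcal F_{j-1}$. Hence $\avg[J_j\mid\mathcal F_{j-1}]=a_j$. Define
\[
W_j=\ln\Big(1+\frac{\lambda_j}{\tilde\nu_j(X_j)}\Big)-J_j\ln\lambda_j .
\]
If $J_j=0$, then $e^{-W_j}$ is the probability of the decision made at step $j$. If $J_j=1$, it is that probability times $\tilde\nu_j(X_j)$. Writing $P(I\mid X)$ for the conditional probability of the whole set, \eqref{eq:tele} gives
\begin{equation}\label{eq:change}
\frac{|U|}{N_I(X)}\ \ge\ \frac14\,P(I\mid X)\exp\Big(\sum_jW_j\Big).
\end{equation}
By Lemma~\ref{lem:one} and \eqref{eq:tangent},
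\begin{equation}\label{eq:drift}
\avg[W_j\mid\mathcal F_{j-1}]\ \ge\ \psi_{\lambda_j}(h_j)-a_j\ln\lambda_j\ \ge\ \psi_\lambda(h_j)-a_j\ln\lambda .
\end{equation}
Since $1/(nq)\le\tilde\nu_j\le1$, the equation for $\lambda_j$ and \eqref{eq:alpha} give $\lambda/(nq)\le\lambda_j\le q\lambda$. Therefore $|\ln\lambda_j|\le3L$ and $0\le W_j\le5L$.

\medskip
\noindent{\em Step 3: concentration.}
We use the Azuma--Hoeffding inequality \cite{hoeffding} in the following form. If $\xi_1,\dots,\xi_n$ are adapted and take values in $[0,c]$, then each of the two events
\[
\pm\sum_j\big(\xi_j-\avg[\xi_j\mid\mathcal F_{j-1}]\big)>cD
\]
has probability at most $e^{-2D^2/n}\le e^{-8L}$.

Let $V_j=\min\{-\ln p_j(X_j),4L\}$, so that $\avg[V_j\mid\mathcal F_{j-1}]\le h_j$. The probability that $p_j(X_j)<e^{-4L}$ for some $j$ is at most $nqe^{-4L}=e^{-3L}$. Outside this event, $\sum_jV_j=\ln|B|=m\ln q$. Apply the inequality to $J_j$ in both directions, and to $V_j$ and $W_j$ in one direction each. Except with probability $e^{-3L}+4e^{-8L}\le\frac12e^{-2L}$, we have
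\begin{equation}\label{eq:conc}
\big||I|-A_\lambda\big|\le D,\qquad \sum_jh_j\ge m\ln q-4LD,\qquad \sum_jW_j\ge\sum_j\psi_\lambda(h_j)-A_\lambda\ln\lambda-5LD,
\end{equation}
where the last bound uses \eqref{eq:drift}.

Let $\mathcal E$ be the event that \eqref{eq:A} and \eqref{eq:conc} both hold. It is determined by $(X,I)$ and has probability at least $\frac12e^{-2L}$. On $\mathcal E$ we have $m-2D-1\le|I|\le m$. Since $\psi_\lambda$ is convex, increasing and $1$-Lipschitz, on $\mathcal E$ we also have
\begin{align}
\sum_jW_j&\ \ge\ n\psi_\lambda(s\ln q)-m\ln\lambda-O(LD)\nonumber\\
&\ \ge\ nH(s)+m\ln q-n\ln c_q-O(LD).\label{eq:W}
\end{align}
The second inequality is $\Theta(s,\lambda)\le\ln c_q$.

\medskip
\noindent{\em Step 4: return to uniform sets.}
Choose $\sigma\in B$ with $\Pr(\mathcal E\mid X=\sigma)\ge\frac12e^{-2L}$. Sum \eqref{eq:change} over the sets $I$ with $(\sigma,I)\in\mathcal E$, and use \eqref{eq:W}. We obtain
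\[
\sum_{k=\max\{0,\,m-2D-1\}}^{m}\binom nk\,|U|\,g_k(\sigma)\ \ge\ e^{nH(s)}\,q^m\,c_q^{-n}\,e^{-O(LD)} .
\]
Pinning more coordinates only shrinks a bin, so $g_k(\sigma)\le g_m(\sigma)$ for $k\le m$. Also $\binom nk\le n^{m-k}\binom nm\le n^{m-k}e^{nH(s)}$. The left side is therefore at most $e^{nH(s)+O(LD)}|U|g_m(\sigma)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $C$ be the constant of Lemma~\ref{lem:sharp}. If \eqref{eq:adm} failed, any $q^m$ of the points counted there would form a set $B$ contradicting that lemma. So the $Q_m$ are admissible, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{A matching lower bound}\label{sec:lower}
A {\em $K$-approximation} of $S_\Omega(w)$ is a number between $S_\Omega(w)/K$ and $KS_\Omega(w)$. We use the familiar method of planting a structured set in a random one; see \cite{dlm} for lower bounds of this kind for other oracles. Constants in this section may depend on $q$.

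\begin{theorem}\label{thm:lower}
For every $q\ge2$ there is $\gamma>0$ with the following property. Let $K\ge1$. Suppose a randomized algorithm makes at most $t$ calls to the pinned MAX-oracle and, for every $w:\Omega\to\{0,1\}$, returns a $K$-approximation of $S_\Omega(w)$ with probability at least $2/3$. Then
\[
t\ \ge\ \frac{\gamma\,c_q^{\,n}}{n^2K^2}.
\]
\end{theorem}
\begin{proof}
Let $(s,\lambda)$ attain the supremum in \eqref{eq:cq}. Write $s\ln q=(1-\theta)\ln r+\theta\ln(r+1)$ with an integer $1\le r<q$ and $\theta\in[0,1]$.

\medskip
\noindent{\em The hidden box.}
Choose $\lceil\theta n\rceil$ coordinates uniformly at random. Put $r_j=r+1$ on these and $r_j=r$ on the others. Let $B=B_1\times\dots\times B_n$, where the $B_j$ are independent uniform $r_j$-subsets of the alphabet. Then $|B|\ge q^{sn}$.

A fixed query with $k$ pinned coordinates meets $B$ with probability
\[
P_k=\avg\prod_{j=1}^k\frac{r_j}q=\frac{e_k}{q^k\binom nk},
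\]
where $e_k$ is the $k$th elementary symmetric polynomial of $r_1,\dots,r_n$. The first expression shows that $P_k/q\le P_{k+1}\le P_k$. Take $k_0=\lceil sn\rceil$. We have
\[
\lambda^{k_0}e_{k_0}\le\prod_j(1+\lambda r_j)\le2e^{n\psi_\lambda(s\ln q)},\qquad
\binom n{k_0}\ge\frac{e^{nH(k_0/n)}}{n+1}=\frac{e^{nH(s)+O(1)}}{n+1}.
\]
Hence $P_{k_0}=O(n)\,e^{-n\Theta(s,\lambda)}=O(n)\,c_q^{-n}$.

\medskip
\noindent{\em The background.}
Put $\kappa=2n\ln(q+1)$, and let $m$ be the largest integer with $20\kappa K^2q^m<q^{sn}$. If $m<0$, then \eqref{eq:theta} gives $c_q^{\,n}\le q^{sn}\le20\kappa K^2$, and the theorem holds because $t\ge1$. So assume $m\ge0$. By maximality of $m$,
\begin{equation}\label{eq:hit}
P_m\le q^{k_0-m}P_{k_0}\le20\kappa K^2q^2P_{k_0}=O(n^2K^2)\,c_q^{-n}.
\end{equation}
Let $R$ contain each point of $\Omega$ with probability $\kappa q^{m-n}<1$, independently of the other points and of $B$. A query with at most $m$ pins misses $R$ with probability at most $e^{-\kappa}$, and there are $(q+1)^n$ possible queries. So, except with probability $(q+1)^{-n}\le1/9$, every such query meets $R$. By Markov's inequality, except with probability $1/20$ we have $|R|\le20\kappa q^m$, and hence $|R\cup B|>K^2|R|$. Call $R$ {\em good} if it has both properties.

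\medskip
\noindent{\em Comparing the two inputs.}
Run the algorithm with the same coins on the indicator functions of $R$ and of $R\cup B$. The queries of the first run are independent of $B$. So the probability that one of them has more than $m$ pins and meets $B$ is at most $tP_m$. If this does not happen and $R$ is good, the two runs receive the same answers and return the same number. That number cannot be a $K$-approximation of both $|R|$ and $|R\cup B|$. Each run errs with probability at most $1/3$, so
\[
1-tP_m-\frac19-\frac1{20}\le\frac23 .
\]
Thus $tP_m\ge1/6$, and \eqref{eq:hit} completes the proof.
\end{proof}

An oracle that also returns the lexicographically first maximizer can be simulated with $O(nq)$ calls to \eqref{eq:oracle}, so it has the same exponent. When $q$ is a fixed square, Theorems~\ref{thm:main} and~\ref{thm:lower} match up to a polynomial factor.

\section{Applications}\label{sec:app}
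We now replace the oracle by an algorithm. Suppose $w$ is described by an input of length $N\ge n$ and has rational values of bit length $\poly(N)$.

\begin{corollary}\label{cor:time}
Fix $q\ge2$ and $\beta\in[0,1)$. Suppose \eqref{eq:oracle} can be computed in time $q^{\beta k}\poly(N)$ when $k$ coordinates are unpinned. Then $S_\Omega(w)$ can be approximated within $1\pm\epsilon$, with probability at least $1-\delta$, in time
\[
q^{(1+\beta)^2n/4}\,\poly(N,1/\epsilon,\ln(1/\delta)).
\]
If $\beta=0$, the first factor can be replaced by $c^n$ for any constant $c>c_q$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $Q_m=q^{m(1-m/n)}$ and accuracy $\epsilon/5$. With $s=m/n$, group $m$ takes time $q^{(s+\beta)(1-s)n}$ up to polynomial factors, and $(s+\beta)(1-s)\le(1+\beta)^2/4$. For $\beta=0$, Theorem~\ref{thm:sharp} lets us take $Q_m=O(c^n)$.
\end{proof}

Thurley's argument \cite{thurley} gives the exponent $1/(2-\beta)$, which is larger than $(1+\beta)^2/4$ for every $\beta\in[0,1)$. The hypothesis of the corollary is preserved by pinning. So the standard reduction from sampling to counting \cite{jvv} also samples from $w/S_\Omega(w)$, within total variation distance $\epsilon$, with the same exponential factor.

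The examples below have $\beta=0$. For the Boolean ones we obtain time $1.1716^n$ up to polynomial factors, in place of the general bound $2^{n/2}\approx1.414^n$.

\paragraph{Horn formulas.}
A pinned Horn formula is a Horn formula, so the bound applies with clauses of any width. It also counts the assignments of $n$ designated variables that extend to a solution. The number of other variables affects only the polynomial factor.

\paragraph{Monotone weights.}
If $w$ is nondecreasing in each coordinate, one evaluation answers \eqref{eq:oracle}. This covers the hitting sets of a hypergraph on $n$ vertices and the inputs accepted by a monotone circuit. On the hypergrid, it sums any monotone function with $c_q^{\,n+o(n)}$ evaluations at fixed relative accuracy.

\paragraph{Vertices of $0/1$ polytopes.}
Pinning coordinates selects a face. We can therefore approximately count the vertices of any $0/1$ polytope in $\mathbb R^n$ over which linear functions can be optimized in polynomial time.

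\medskip
The base $1.1716$ is also below the bases $1.2373$ for \#2-SAT and $1.1869$ for independent sets in graphs, which \cite{cgmw} obtained by problem-specific branching. We claim no record for those two problems, since subexponential exact algorithms for formulas of fixed width have recently been announced (see the account in \cite{ly}). The examples above have no bound on width.

\section{Conclusion}
We have determined the exponential cost of discrete integration when the hash may only pin variables. It is $c_q^{\,n\pm o(n)}$ oracle calls, which is $(4-2\sqrt2)^{n\pm o(n)}$ on the hypercube. One estimator attains this for all weight functions, and allowing any subexponential approximation factor does not change the exponent.

This answers the question of \cite{mmp} for an optimizer that is used as a black box on subinstances of the original problem. The lower bound does not cover stronger oracles, or algorithms that use the structure of $w$. For example, Liu and Yin \cite{ly} approximate log-supermodular sums, including the ferromagnetic Potts partition function, in subexponential time. Within our model, a factor $\exp(O(\sqrt n\ln^{3/2}n))$ separates the two bounds when $q$ is not a square. We do not know whether it can be reduced to a polynomial.

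\end{document}
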